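# A Short Proof that the Simplest XOR Network has no Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subject of this paper is the sigmoid network with one hidden unit and direct connections from the inputs to the output, trained on the XOR patterns. Sprinkhuizen-Kuyper and Boers showed that its error attains zero, that every other stationary point is a saddle point, and that the saddle points occupy zero volume. We derive this from one observation: at any point of weight space, any one of the four outputs can be moved up or down while the other three stay fixed. The saddle point property follows without locating the stationary points and without differentiating the error.

## 1 Introduction

The XOR problem is a standard test of whether local minima can trap a learning algorithm. Sprinkhuizen-Kuyper and Boers [6, 7] analysed it for the network with one hidden unit and seven weights. Their result has two aspects: the network can represent the solution, and its error surface has no suboptimal local minimum to obstruct learning.

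We use their terms. A stationary point is a *saddle point* if each of its neighbourhoods contains points of larger and of smaller error. It is *stable* if it is stationary for the error of each pattern separately. The full statement is as follows.

**Main theorem** *Let $E$ be the quadratic error for any training set containing each of the four XOR patterns at least once.*

- *(a) The points with $E=0$ form a nonempty 3-dimensional manifold.*
- *(b) They are exactly the stable stationary points.*
- *(c) All other stationary points are saddle points.*
- *(d) The saddle points form a set of volume zero.*
- *(e) No minimum is approached when outputs tend to 0 or 1 (in the sense of theorem 5.2). Moreover, from every point with $E>0$ a path of strictly decreasing error leads to $E=0$.*

### 1.1 Representation

Part (a) is linear algebra, and here we follow [6]. The four inputs of the output unit satisfy one linear relation, equation (2.2) below. Its right-hand side $S$ depends only on the four weights attached to the hidden unit. In [6] the zeros of $S$ are found by factorizing a rational function of exponentials. We obtain the *sign* of $S$ by a symmetry argument.

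### 1.2 Learning

The difficulty lies in part (c). The proof in [6] solves the equations $\nabla E=0$ and splits the solutions into cases. It treats these with derivatives up to order four, three special curves and three auxiliary theorems on Taylor expansions.

Here all of this is replaced by one step. The function $S$ has the sign of a product of four independent linear forms, so it has no local extremum, and so a single output can always be moved in either direction. Moving one output with the other three fixed already occurs in section 5 of [6], for outputs near 0 or 1 and with $S\neq0$. What is new is that the move is also available where $S=0$, which is where all the saddle points lie.

Related ideas appear in work on other networks. Nouiehed and Razaviyayn [3] formulate the general principle of transferring local minima from weights to outputs through a locally open map. Our argument is in that spirit, but their result for nonlinear networks needs linearly independent input patterns, which XOR does not have. Poston et al. [5] and Nguyen, Mukkamala and Hein [2] construct descending paths in wide networks by solving for the output weights at points of full rank, as we do in section 6.2. That method alone does not exclude non-strict local minima, which can occur even in very wide networks [4]. Hamey [1] studies XOR by means of escape trajectories. We know of no earlier proof of (c) that avoids analysing the stationary points. No result of the cited papers is assumed below.

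Section 2 describes the network and section 3 determines the sign of $S$. Section 4 treats zero error, section 5 stability and saturated outputs, and section 6 the saddle points. Section 7 gives conclusions. **The proof of (c) consists of sections 2, 3 and 6.1 only.** An appendix, not needed for the main theorem, recovers the error levels of the saddle points.

## 2 The XOR problem and the network

The hidden unit has weights $w=(w_0,w_1,w_2)$. The output unit has weights $u=(u_0,u_1,u_2)$ from the threshold and input units, and weight $v$ from the hidden unit. Weight space is $\mathbb R^7$, and the transfer function is $f(x)=1/(1+e^{-x})$. For the pattern $(i,j)\in\{0,1\}^2$ the output is $y_{ij}=f(q_{ij})$, where

$$q_{ij}=u_0+iu_1+ju_2+v\,f(w_0+iw_1+jw_2).$$

The targets are $t_{00}=t_{11}=0.1$ and $t_{01}=t_{10}=0.9$. With arbitrary multiplicities $a_{ij}>0$ the error is

$$E=\frac12\sum_{i,j}a_{ij}\,(y_{ij}-t_{ij})^2. \tag{2.1}$$

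The weights $u$ cancel from the alternating sum of the $q_{ij}$:

$$q_{00}-q_{01}-q_{10}+q_{11}=S(v,w), \tag{2.2}$$

where $S(v,w)=vD(w)$ and

$$D(w)=f(w_0)-f(w_0+w_1)-f(w_0+w_2)+f(w_0+w_1+w_2).$$

This is the only constraint. Given $v$, $w$ and four numbers $q_{ij}$ satisfying (2.2), exactly one $u$ produces these numbers, namely

$$\begin{aligned}
u_0&=q_{00}-vf(w_0),\\
u_1&=q_{10}-vf(w_0+w_1)-u_0,\\
u_2&=q_{01}-vf(w_0+w_2)-u_0.
\end{aligned}\tag{2.3}$$

Indeed, (2.3) says that $q_{00}$, $q_{10}$ and $q_{01}$ take the prescribed values, and then (2.2) gives $q_{11}$.

## 3 The transfer function and the sign of $S$

The derivative $f'(x)=1/(2+2\cosh x)$ is positive and is a strictly decreasing function of $|x|$. Put

$$\alpha=\tfrac12(w_1+w_2),\qquad \beta=\tfrac12(w_1-w_2),\qquad c=w_0+\alpha .$$

Then $D=\varphi(\alpha)-\varphi(\beta)$ for the even function $\varphi(s)=f(c+s)+f(c-s)$. For $s>0$ the derivative $\varphi'(s)=f'(c+s)-f'(c-s)$ has the sign of $|c-s|-|c+s|$, which is the sign of $-c$. So $D$ has the sign of $-c(\alpha^2-\beta^2)=-c\,w_1w_2$. With $\operatorname{sgn}0=0$, this gives

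$$\operatorname{sgn}S=-\operatorname{sgn}(v\,c\,w_1w_2). \tag{3.1}$$

The numbers $v,c,w_1,w_2$ are linear coordinates on the space of pairs $(v,w)$. If none of them is zero, then $S\ne0$, and replacing $v$ by $(1\pm\varepsilon)v$ with $0<\varepsilon<1$ moves $S$ in either direction. Otherwise $S=0$, and we replace each vanishing coordinate by $\varepsilon$ or $-\varepsilon$. By (3.1), the choice of these signs makes $S$ positive or negative, as we wish. This proves:

**Lemma 3.1** *From every point $(v,w)$ there starts a line segment on which $S$ is larger than its initial value, and one on which it is smaller. On both, $S\neq0$. (The starting point itself is excepted.)*

## 4 Zero error is attained

Fix $w$ with $D(w)\ne0$. For any $q\in\mathbb R^4$, equation (2.2) determines $v$, and then (2.3) determines $u$. Hence

$$\text{if } D(w)\neq0,\text{ the linear map }(u,v)\mapsto q\text{ is bijective.} \tag{4.1}$$

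The error vanishes exactly when $q_{00}=q_{11}=-\log9$ and $q_{01}=q_{10}=\log9$. This requires $S=-4\log 9$, so it is impossible if $D(w)=0$. For every other $w$ it occurs at exactly one $(u,v)$, which depends smoothly on $w$. We obtain part (a):

**Theorem 4.1** *The set $E=0$ is the graph of a smooth function $w\mapsto(u,v)$, defined off the three planes $w_1=0$, $w_2=0$ and $c=0$. It is a 3-dimensional manifold of global minima, none of them strict.*

## 5 Only zero error is stable

The error of pattern $(i,j)$ has derivative $a_{ij}(y_{ij}-t_{ij})f'(q_{ij})$ with respect to $u_0$. This vanishes only if $y_{ij}=t_{ij}$. Conversely, where $E=0$ the error of each pattern is at its minimum. This gives part (b):

**Theorem 5.1** *A point is a stable stationary point if and only if $E=0$.*

### Outputs that tend to 0 or 1

The factor $f'(q_{ij})$ can tend to zero as the weights grow, so such limits also have to be examined. Take a sequence of weight vectors whose four outputs converge, at least one of them to 0 or 1.

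At most three of the $q_{ij}$ have finite limits. Any three of the vectors $(1,i,j)$ are linearly independent, so a change of $u$ tending to zero makes these $q_{ij}$ equal to their limits. The remaining outputs still tend to 0 or 1. They lie in $(0,1)$, so eventually they are strictly closer to their targets than their limits are. This proves the first half of (e):

**Theorem 5.2** *Let $\theta_n$ be weight vectors whose outputs converge, at least one of them to 0 or 1, and let $E^*=\lim E(\theta_n)$. Then there are $\theta_n'$ with $|\theta_n'-\theta_n|\to0$ and $E(\theta_n')<E^*$ for all large $n$.*

**Remark.** As in [6], the saturation considered here is that of the output unit. The same statement for the hidden unit would be false. Take all $a_{ij}=1$, and finite weights near $u=0$, $v=w_1=w_2=1$, $w_0=-\infty$. There $q$ is small, and $S>0$ by (3.1), so

$$E=0.32+0.1\,S+|q|^2/32+O(|q|^3)$$

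exceeds its limit $0.32$. This is a local minimum at infinity in the sense of [4]. Theorem 6.3 shows that even this region can be left along a path of decreasing error.

## 6 Every other stationary point is a saddle point

We first prove (c) by moving one output. Moving all four outputs then gives (d) and the rest of (e).

### 6.1 Moving one output

Take any point with $E>0$, and choose a pattern with $y_{ij}\neq t_{ij}$. Move $(v,w)$ along a segment of lemma 3.1. Hold the other three components of $q$ fixed, define $q_{ij}$ by (2.2), and define $u$ by (2.3). This gives a continuous path in weight space that starts at the given point.

Along the path only the output $y_{ij}$ changes. One segment raises it and the other lowers it. So near the start one of the two paths brings $y_{ij}$ closer to $t_{ij}$, and the other takes it further away. By (2.1), we have proved:

**Theorem 6.1** *Every neighbourhood of a point with $E>0$ contains points of smaller error and points of larger error. In particular, every stationary point with $E>0$ is a saddle point, and every local minimum has $E=0$.*

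### 6.2 Moving all four outputs

Take a point with error $E_0>0$ and $D(w)\neq0$. By (4.1) we can keep $w$ fixed and vary $(u,v)$ smoothly so that the outputs are $(1-s)y_{ij}+s\,t_{ij}$ for $0\le s\le1$. On this path

$$E=(1-s)^2E_0. \tag{6.1}$$

The derivative at $s=0$ is $-2E_0\neq0$, so the point is not stationary. This gives part (d):

**Theorem 6.2** *All saddle points lie in the three hyperplanes $w_1=0$, $w_2=0$ and $c=0$. They therefore form a set of volume zero.*

If instead $E_0>0$ and $D(w)=0$, start along the descending path of section 6.1. On it $E$ is a nonconstant analytic function of $\varepsilon$, including at $\varepsilon=0$. Its derivative therefore has no zero in some interval $(0,\varepsilon_0]$, and $E$ decreases strictly there. At $\varepsilon_0$ we have $D\neq0$ by lemma 3.1, so we can continue along the path of (6.1). This completes (e), and with it the main theorem:

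**Theorem 6.3** *From every point with $E>0$ there is a continuous path of strictly decreasing error that ends at a point with $E=0$.*

## 7 Conclusions

The absence of local minima in this network rests on two facts. The direct connections control any three outputs, and the fourth is governed by a function $S$ without local extrema.

The proof of theorem 6.1 uses little else. The transfer function may be any function whose derivative is positive and strictly decreasing in $|x|$, such as $\tanh$ or $\arctan$. The four targets may be any values in its range. The error of a pattern may be any function that is zero at the target and increases strictly as the output moves away on either side. This includes the entropy error discussed in [6].

From the zero volume of the saddle points, [6] goes on to infer that training reaches zero error with probability one. That statement about algorithms is not proved there, and we do not claim it. Zero volume alone does not imply it: the gradient flow of $x^3$ carries a whole half-line to a single saddle point. A proof would need conditions on the learning parameters and a study of the dynamics.

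## References

[1] L.G.C. Hamey; "XOR has no local minima: A case study in neural network error surface analysis". *Neural Networks 11*, pp. 669–681, 1998.

[2] Q. Nguyen, M.C. Mukkamala and M. Hein; "On the loss landscape of a class of deep neural networks with no bad local valleys". *ICLR*, 2019. arXiv:1809.10749.

[3] M. Nouiehed and M. Razaviyayn; "Learning Deep Models: Critical Points and Local Openness". arXiv:1803.02968.

[4] H. Petzka and C. Sminchisescu; "Non-attracting Regions of Local Minima in Deep and Wide Neural Networks". arXiv:1812.06486.

[5] T. Poston, C.-N. Lee, Y. Choie and Y. Kwon; "Local minima and back propagation". In: *Proceedings of the International Joint Conference on Neural Networks*, 1991.

[6] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; *The Error Surface of the simplest XOR Network has no local Minima*. Report, Department of Computer Science, Leiden University. (Our comparisons and section references are to this version.)

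[7] I.G. Sprinkhuizen-Kuyper and E.J.W. Boers; "The Error Surface of the Simplest XOR Network Has Only Global Minima". *Neural Computation 8*, pp. 1301–1320, 1996.

## APPENDIX: The saddle points and their error levels

For a training set with one copy of each pattern, [6] also finds the error levels of the saddle points, partly by inspecting graphs. The coordinates of section 2 give an algebraic derivation.

**Theorem A.1** *Let all $a_{ij}=1$. A point is a saddle point if and only if at least two of $v,c,w_1,w_2$ vanish and $q$ is one of nine fixed vectors. The saddle points thus form finitely many 2-dimensional surfaces. Their error levels are $0.32$ and, approximately, $0.4074$ and $0.4033$.*

**Proof** Put $r_{ij}=(y_{ij}-t_{ij})f'(q_{ij})$. By section 2 we may use $q_{00},q_{01},q_{10},v,w$ as coordinates, with $q_{11}=S-q_{00}+q_{01}+q_{10}$. A point is then stationary with $E>0$ exactly when

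$$r_{00}=-r_{01}=-r_{10}=r_{11}\neq0\qquad\text{and}\qquad\nabla S=0 .$$

*The condition on $(v,w)$.* The equation $\nabla S=0$ means $D=0$ and $v\nabla D=0$. Now $\nabla D=0$ holds exactly when $f'$ takes the same value at the four points $c\pm\alpha$, $c\pm\beta$. This says that they have equal absolute values, which is equivalent to $cw_1=cw_2=w_1w_2=0$. Since $D=0$ is equivalent to $cw_1w_2=0$, we find that $\nabla S=0$ if and only if at least two of $v,c,w_1,w_2$ vanish. In that case $S=0$.

*The condition on $q$.* Consider the four numbers $e^{q_{00}},e^{-q_{01}},e^{-q_{10}},e^{q_{11}}$. With $S=0$, equation (2.2) says that their product is 1. The condition on the $r_{ij}$ says that

$$g(p)=\frac{p(9p-1)}{(1+p)^3}$$

takes the same nonzero value $k$ at all four. One of them is at least 1, so $k>0$. The cubic $k(1+p)^3-p(9p-1)$ then has a negative root, hence at most two positive roots. Up to order, the four numbers are therefore $(1,1,1,1)$, or $(p,p,p^{-1},p^{-1})$, or $(p,p,p,p^{-3})$, with $p\neq1$.

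The first case is a solution, with $q=0$ and $E=0.32$. The second is impossible, because $g(p)-g(p^{-1})=10p(p-1)/(1+p)^3$. In the third, the equation $g(p)=g(p^{-3})$ becomes

$$0=(9p-1)(p^2-p+1)^3-p^2(9-p^3)=(p-1)\,h(p),$$

where

$$h(p)=9p^6-19p^5+39p^4-30p^3+31p^2-11p+1 .$$

This polynomial is strictly convex, since both quadratics in

$$h''(p)=p^2(270p^2-380p+234)+(234p^2-180p+62)$$

have negative discriminant. As $h(0)>0>h(0.2)$ and $h(1)>0$, it has exactly two real roots, $p\approx0.31305$ and $p\approx0.13981$. Each gives four vectors $q$, according to the position of $p^{-3}$, so there are nine in all. Substituting the two roots in (2.1) gives the other two error levels. ❑
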